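# WHAT PARETO OPTIMAL ALLOCATIONS REVEAL: RECOVERING PREFERENCES AND BELIEFS WITHOUT PRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the recovery of two agents' preferences from their Pareto optimal risk exchanges, when prices and bargaining weights are not observed. For one-period expected utility, recovery is impossible. We show that this case is exceptional. In any finite dimension $d\ge3$, the Pareto optimal allocations determine both smooth preferences if one agent has a generic concave functional and marginal rates of substitution have full range. On a finite event tree with several dates, they generically determine expected utilities for processes and heterogeneous beliefs, up to a common reweighting of the first date. We also show that, under a common unknown belief and an explicit condition on the Hessians, one suitably rich multi-period contract determines both utility functions on an open set, up to a common scale and linear term. For two dates and analytic utilities, this condition holds exactly when Borch's distribution-free rule fails.

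## KEYWORDS

Pareto optimality, identification, recovery of beliefs, multi-period risks, sup-convolution.

## 1. INTRODUCTION

Since Borch (1962) and Wilson (1968), the theory of risk exchange has mostly derived contracts from preferences. Barrieu and Scandolo (2008) carried this out for concave functionals on a vector space and for multi-period risks. They closed with the converse question: what do past transactions tell us about the parties, and hence about the deals they will accept in the future? The difficulty is that a reinsurance treaty or an over-the-counter contract specifies payments, but not the state prices that support them.

The main recovery theorems rely on prices. This is the case for Dybvig and Rogers (1997), for Chiappori, Ekeland, Kubler and Polemarchakis (2002), and for Kubler and Polemarchakis (2017), who also recover beliefs. Without prices the one-period answer is negative, as Hara (2007) shows. The closest positive result is due to Aloqeili, Carlier and Ekeland (2014). They consider expected utility maximizers sharing a $d$-dimensional risk. They obtain testable restrictions when there are at least $2d/(d-1)$ agents, hence at least three, and identification under an additional rank condition.

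In this paper we show that two agents are generically enough, and that the observer need not assume expected utility. The reason is integrability. Any alternative explanation of the transactions must relabel the unobserved state prices, and the relabelled prices must still be normal to a family of indifference surfaces. From dimension three on, this is a severe constraint.

Our main result, Theorem 3.2, describes all smooth, monotone, strictly convex preferences that are consistent with the Pareto optimal allocations. It holds in finite dimension, under a rank condition on one agent which we prove to be generic. The answer depends only on which payments interact in that agent's functional:

- If no payments interact, as under one-period expected utility, the level of risk aversion and the weights of the states remain unknown.
- If some payments interact, only the weights of the separate groups of payments remain unknown.
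- If all payments are linked, nothing remains unknown.

On an event tree, this gives the joint recovery of utilities and beliefs (Theorem 4.1). Two further results use less data. For a generic smooth pair in dimension at least three, a single sharing rule determines both functionals on the traded positions, up to a common scale and linear term (Theorem 3.6). This covers convex risk measures on at least four states. For expected utilities for processes with a common belief, a single suitably rich contract gives a similar conclusion, under an explicit condition instead of genericity (Theorem 4.3).

Section 2 fixes the terminology and recalls why inference fails in the classical setting. Section 3 contains the general results and Section 4 the multi-period ones. Examples are given in Section 5, and Section 6 concludes.

## 2. INFERENCE IN THE ONE-PERIOD CASE

### 2.1. Transactions and alternative explanations

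A *risk* is a vector $x\in\mathbb R^d$ of payments in $d$ contingencies. Agents A and B have preference functionals $U_A$ and $U_B$. We denote by $\mathcal P$ the set of pairs $(a,b)$ that are Pareto optimal allocations of the aggregate risk $a+b$. The observer sees points of $\mathcal P$ and nothing else.

**Definition 2.1** A functional $U:\mathbb R^d\to\mathbb R$ is *admissible* if it is $C^2$, strictly quasi-concave and has positive partial derivatives. It is *regular* if, in addition, it is concave and $D^2U(x)$ is negative definite on $\nabla U(x)^\perp$ for every $x$. It is *strongly regular* if, moreover, $D^2U(x)$ is negative definite on $\mathbb R^d$.

The logarithmic marginal rates of substitution of an admissible $U$ are
$$z_U(x)=\Big(\log\frac{\partial_uU(x)}{\partial_dU(x)}\Big)_{u<d}\in\mathbb R^{d-1}.$$
We write $z_i$ for $z_{U_i}$ and $\tilde z_i$ for $z_{\tilde U_i}$. For admissible functionals, the usual first order condition is necessary and sufficient:
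$$(a,b)\in\mathcal P\iff z_A(a)=z_B(b).\tag{1}$$

**Definition 2.2** A pair of admissible functionals $(\tilde U_A,\tilde U_B)$ *rationalizes* a set $W\subset\mathcal P$ if every element of $W$ is Pareto optimal for this pair.

### 2.2. Two cases in which inference fails

Let $U_i(x)=\sum_\omega\pi_\omega u_i(x_\omega)$. Then (1) is Borch's condition $u_A'(a_\omega)=\lambda u_B'(b_\omega)$. The set $\mathcal P$ does not change if $\pi$ is replaced by another probability with full support. Nor does it change if each $u_i'$ is replaced by $(u_i')^\kappa$ with $\kappa>0$, although this multiplies both Arrow-Pratt coefficients by $\kappa$.

Inference also fails for smooth regular functionals when $d=2$. Every smooth field of directions in the plane is locally tangent to a family of curves. We may therefore replace $z_A,z_B$ by $\theta(z_A),\theta(z_B)$, for any smooth $\theta$ that is $C^1$-close to the identity. Locally, this gives other strictly convex preferences with the same Pareto optimal allocations.

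## 3. A GENERAL RESULT ON A FINITE-DIMENSIONAL VECTOR SPACE

### 3.1. Framework and definitions

We use the following standard fact (Rockafellar (1970), Theorem 26.5). If $U$ is $C^2$ on $\mathbb R^d$ with negative definite Hessian, then $\nabla U$ is a diffeomorphism onto an open convex set. This set is the interior of the domain of the conjugate $v(p)=\sup_x\{U(x)-p\cdot x\}$, and on it $\nabla v=-(\nabla U)^{-1}$.

Let $\Gamma$ be a graph on $\{1,\dots,d\}$. Let $\mathcal H_\Gamma$ be the space of symmetric matrices whose $(u,v)$ entry vanishes whenever $u\ne v$ and $uv$ is not an edge.

**Definition 3.1** A functional $U$ is a *$\Gamma$-functional* if $D^2U(x)\in\mathcal H_\Gamma$ for all $x$. It is *$\Gamma$-rich* if, in addition, every non-empty open set contains points $x^1,\dots,x^L$ at which the gradients of $U$ are proportional and the Hessians of $U$ span $\mathcal H_\Gamma$.

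Every functional is a $\Gamma$-functional for the complete graph. In general, a $\Gamma$-functional splits as $U(x)=\sum_KU^K(x_K)$, where $K$ runs over the connected components of $\Gamma$. Points with proportional gradients lie on the same expansion path. Richness says that the curvature of $U$ varies along such paths as freely as $\Gamma$ allows.

### 3.2. Identification from Pareto optimal allocations

**Theorem 3.2** *Let $d\ge3$. Assume that $U_A$ is strongly regular and $\Gamma$-rich, and that $U_B$ is regular.*

1. *Let $W$ be a non-empty, connected, relatively open subset of $\mathcal P$, and let $(\tilde U_A,\tilde U_B)$ rationalize a dense subset of $W$. Then there are constants $\kappa,c_1,\dots,c_d>0$ such that, for all $(a,b)\in W$, both $\nabla\tilde U_A(a)$ and $\nabla\tilde U_B(b)$ are proportional to*
$$\big(c_u\,(\partial_uU_A(a))^\kappa\big)_{u\le d}.$$
*If $\Gamma$ has an edge, then $\kappa=1$ and $c$ is constant on each component of $\Gamma$.*

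2. *Assume also that $U_B$ is a $\Gamma$-functional and that $z_A$ and $z_B$ have the same range. Then an admissible pair rationalizes $\mathcal P$ if and only if each $\tilde U_i$ is a strictly increasing function of*
$$U_i^*(x)=\begin{cases}\sum_Kc_K\,U_i^K(x_K)&\text{if }\Gamma\text{ has an edge},\\[1mm] \sum_uc_u\int_0^{x_u}\big((U_i^u)'(s)\big)^\kappa\,ds&\text{otherwise},\end{cases}$$
*with positive constants common to both agents. In particular, if $\Gamma$ is connected, $\mathcal P$ determines both preferences.*

*Proof. Step 1: the alternative pair relabels prices.* Let $U$ be regular. The kernel of $Dz_U(x)$ consists of the vectors $y$ for which $D^2U(x)y$ is a multiple of $\nabla U(x)$. It meets $\nabla U(x)^\perp$ only at $0$, so $z_U$ is a $C^1$ submersion.

By (1) and continuity, $\tilde z_A(a)=\tilde z_B(b)$ on all of $W$. Fix a point of $W$. Choose open neighbourhoods $O_A,O_B$ of its components with $\mathcal P\cap(O_A\times O_B)\subset W$, such that each $z_i$ maps $O_i$ onto the same open ball $Z$ and has a $C^1$ section over $Z$. Two points of $O_A$ with the same value of $z_A$ are matched with a common point of $O_B$, so they have the same value of $\tilde z_A$. The same holds for B. Hence
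$$\tilde z_i=\Phi\circ z_i\quad\text{on }O_i,\qquad i=A,B,$$
for one $C^1$ map $\Phi:Z\to\mathbb R^{d-1}$.

*Step 2: integrability.* For positive vectors $p$ with $z=(\log(p_u/p_d))_{u<d}\in Z$, set
$$F(p)=p_d\,\big(e^{\Phi_1(z)},\dots,e^{\Phi_{d-1}(z)},1\big).$$
This map is homogeneous of degree one. On $O_A$ we have $\nabla\tilde U_A=m\,F(\nabla U_A)$ for a positive $C^1$ function $m$. Writing $p=\nabla U_A(x)$, $q=F(p)$ and $J=DF(p)$, we obtain
$$D^2\tilde U_A=q\,\nabla m^\top+m\,J\,D^2U_A.\tag{2}$$
The left side is symmetric. Therefore, for $H=D^2U_A(x)$,
$$y^\top JH\,y'=y'^\top JH\,y\qquad\text{for all }y,y'\in q^\perp.\tag{3}$$
Both $J$ and $q^\perp$ depend only on $z$, and (3) is linear in $H$. By richness, there is a dense set of $z\in Z$ at which (3) holds for every $H\in\mathcal H_\Gamma$. Fix such a $z$.

*Step 3: solving (3).* Taking $H=e_ue_u^\top$ gives $(J^\top y)_u\,y'_u=(J^\top y')_u\,y_u$. Since $q$ is positive, $y\mapsto y_u$ is not zero on $q^\perp$. So $(J^\top y)_u=\delta_uy_u$ on $q^\perp$ for some $\delta_u$, which means
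$$J=\operatorname{diag}(\delta)+q\,\ell^\top$$
for some vector $\ell$. Euler's identity $Jp=q$ shows that $\kappa:=\delta_up_u/q_u=1-\ell\cdot p$ does not depend on $u$. Thus $d\log q_u=\kappa\,d\log p_u+\ell\cdot dp$, that is,
$$D\Phi(z)=\kappa I.\tag{4}$$
If $uv$ is an edge, take $H=e_ue_v^\top+e_ve_u^\top$. Then (3) becomes $(\delta_u-\delta_v)(y_uy'_v-y_vy'_u)=0$. As $d\ge3$, the pair $(y_u,y_v)$ takes every value in $\mathbb R^2$ on $q^\perp$. Hence $\delta_u=\delta_v$, or
$$\kappa\,(q_u/p_u-q_v/p_v)=0.\tag{5}$$

*Step 4: integration.* By continuity, (4) and (5) hold on all of $Z$, with a continuous function $\kappa$. By (4), $\Phi_u$ depends only on $z_u$, and $\Phi_u'(z_u)=\Phi_v'(z_v)$. Since $d-1\ge2$, the function $\kappa$ is constant. So $q$ is proportional to $(c_up_u^\kappa)_u$ for positive constants $c_u$.

If $\kappa=0$, the level sets of $\tilde U_A$ are flat in $O_A$, contradicting strict quasi-concavity. If $\Gamma$ has an edge $uv$, then (5) gives $c_up_u^{\kappa-1}=c_vp_v^{\kappa-1}$ on an open set, so $\kappa=1$ and $c_u=c_v$. If $\Gamma$ has no edge, then $H=D^2U_A$ is diagonal and negative definite, and (2) gives
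$$y^\top D^2\tilde U_A\,y=m\kappa\sum_u\frac{q_u}{p_u}H_{uu}\,y_u^2,\qquad y\in q^\perp.$$
Quasi-concavity then excludes $\kappa<0$.

The constant $\kappa$ and the ratios $c_u/c_d$ are determined by the germs of $z_A$ and $\tilde z_A$. They are therefore locally constant on $W$, and part 1 follows.

*Step 5: part 2.* Suppose that the pair rationalizes $\mathcal P$. Every $a\in\mathbb R^d$ occurs in $\mathcal P$, so the constants are locally constant in $a$, hence global. Every $b$ occurs as well. Thus $\nabla\tilde U_i$ is everywhere a positive multiple of $\nabla U_i^*$.

The functional $U_i^*$ is concave with positive gradient. Each of its level sets is a continuous graph, in the direction $(1,\dots,1)$, over the projection of the convex set lying strictly above it. The level sets are therefore connected, and $\tilde U_i$ is a strictly increasing function of $U_i^*$.

Conversely, for any pair of the stated form, $\tilde z_i$ is the same affine function of $z_i$ for both agents. So (1) is preserved. □

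### 3.3. Richness is generic

Let $\mathcal W_N$ be the set of $C^2$ functions on $\mathbb R^N$ with positive gradient and negative definite Hessian. Let $\mathcal W_N^+$ consist of those whose gradient maps onto $(0,\infty)^N$, an Inada condition. We use locally uniform convergence of the derivatives up to order two.

Both sets are $G_\delta$ subsets of a Fréchet space, hence Baire spaces. For $\mathcal W_N^+$, note that the range of the gradient is convex, and that containing a given rational point is an open condition. Both sets are stable under small multiples of a compactly supported smooth perturbation, which does not alter the domain of the conjugate.

Let $\mathcal C$ be a family of ordered $N$-tuples of distinct indices covering $\{1,\dots,d\}$. Assume that each tuple contains an index belonging to no other tuple. Given weights $\pi_C>0$, set
$$U_w(x)=\sum_{C\in\mathcal C}\pi_C\,w(x_C),$$
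and join two indices in $\Gamma$ when they belong to a common tuple. For $w\in\mathcal W_N$, this is a strongly regular $\Gamma$-functional. For $w\in\mathcal W_N^+$, its conjugate is finite on the positive orthant, so $z_{U_w}$ is onto.

**Proposition 3.3** *The functional $U_w$ is $\Gamma$-rich for all $w$ in a dense $G_\delta$ subset of $\mathcal W_N$. The same is true in $\mathcal W_N^+$.*

*Proof.* Let $L=\dim\mathcal H_\Gamma$ and fix an open ball $O$. Consider the set of $w$ for which $O$ contains $L$ points with proportional gradients whose Hessians form a basis of $\mathcal H_\Gamma$. By Baire's theorem, it suffices to show that this set is open and dense.

It is open. If $\nabla U_w(x^l)=t_lp$ and $w'$ is close to $w$, the equation $\nabla U_{w'}(x)=t_lp$ has a solution close to $x^l$, and the Hessians remain independent.

For density, fix $w$ and choose $x\in O$ with distinct coordinates. Define $x(t)$, for $t$ near $1$, by $\nabla U_w(x(t))=t\nabla U_w(x)$. Then $r=x'(1)$ solves $D^2U_w(x)r=\nabla U_w(x)$. The row of this equation for an index belonging only to $C$ involves only $r_C$, so $r_C\ne0$. Hence, for distinct $t_1,\dots,t_L$ close to $1$, the points $x(t_l)_C\in\mathbb R^N$ are pairwise distinct as $(l,C)$ varies.

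Let $B_1,\dots,B_L$ be a basis of $\mathcal H_\Gamma$. Each $B_l$ is a sum of symmetric matrices supported on the blocks $C\times C$. So there is a compactly supported smooth $g$, with zero gradient at all the points $x(t_l)_C$, such that $D^2U_g(x(t_l))=B_l$. Replacing $w$ by $w+\varepsilon g$ leaves the gradients at the $x(t_l)$ unchanged and adds $\varepsilon B_l$ to the Hessians. Their determinant in the basis $(B_l)$ is a monic polynomial in $\varepsilon$, so it is non-zero for small $\varepsilon\neq0$. □

Taking a single tuple with $N=d$, we obtain:

**Corollary 3.4** *Let $d\ge3$. There is a dense $G_\delta$ set of $U_A\in\mathcal W_d^+$ with the following property. For every regular $U_B$ such that $z_B$ is onto, the only admissible pairs rationalizing $\mathcal P$ are the increasing transformations of $U_A$ and $U_B$.*

**Remark 3.5** These results compare with earlier work as follows.

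i) Condition (3) is the classical integrability condition for preferences (see Debreu (1972)). Such conditions are a main tool for identifying group behaviour from demand at observed prices (see Chiappori and Ekeland (2009)). Here the unknown is the price itself.

ii) Measuring a span along expansion paths is in the spirit of the rank of a demand system (Lewbel (1991)).

iii) Only one agent needs to be generic. The other may, for instance, have an exponential utility or use an entropic risk measure, and is revealed nonetheless.

iv) Part 1 of Theorem 3.2 is local. Countably many transactions, dense in an arbitrarily small piece of $\mathcal P$, give its conclusion on that piece.

### 3.4. Identification from a single sharing rule

Suppose now that only the solutions of one sup-convolution problem are observed. After absorbing the weight into $U_B$, they form the set
$$\mathcal M=\{(a,b):\nabla U_A(a)=\nabla U_B(b)\}.$$
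This is the two-agent case of the problem of Aloqeili, Carlier and Ekeland (2014). First derivatives of the sharing rule do not suffice here, and we shall use derivatives of the functionals up to order five.

For an open set $Q\subset\mathbb R^d$, let $\mathcal U(Q)$ be the set of $C^\infty$ functions on $\mathbb R^d$ with negative definite Hessian and gradient in $Q$. With locally uniform convergence of all derivatives, it is again a Baire space.

**Theorem 3.6** *Let $d\ge3$. For a residual set of pairs $(U_A,U_B)\in\mathcal U(Q)^2$, the following holds. If $f_A,f_B$ are $C^\infty$ and $\nabla f_A(a)=\nabla f_B(b)$ on $\mathcal M$, then there are $c\in\mathbb R$ and $\ell\in\mathbb R^d$ such that*
$$\nabla f_A(a)=c\nabla U_A(a)+\ell,\qquad\nabla f_B(b)=c\nabla U_B(b)+\ell\qquad\text{on }\mathcal M.$$

The proof uses the eigenframe method for systems of conservation laws. Equations (6) and (7) below are versions of the differential and algebraic systems studied by Jenssen and Kogan (2012).

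*Proof. Step 1: linear relations.* Let $\Pi$ be the intersection of the ranges of the two gradients. It is open and convex, and it parametrizes $\mathcal M$. Let $v_i$ be the conjugate of $U_i$ and $T_i=D^2v_i$. On $\Pi$ define
$$F=\nabla f_A\circ(-\nabla v_A)=\nabla f_B\circ(-\nabla v_B),\qquad S=DF.$$
Then $T_iS=-T_i\,D^2f_i\,T_i$ is symmetric for $i=A,B$. Hence $S$ commutes with $T_A^{-1}T_B$.

Work near a point where $T_A^{-1}T_B$ has distinct eigenvalues $\mu_1<\dots<\mu_d$. Choose smooth eigenvector fields $r_j$, orthonormal for $T_A$. Then $Sr_j=s_jr_j$ for smooth functions $s_j$. We write $r_j(\cdot)$ for differentiation along $r_j$, and $D^2F(r_k,r_l)=\sum_jY^j_{kl}r_j$.

Let $j\ne k$. Differentiating $Sr_j=s_jr_j$ along $r_k$ gives $Y^j_{jk}=r_k(s_j)$. Differentiating $Sr_k=s_kr_k$ along $r_j$ gives a second expression for $Y^j_{jk}$. Comparing them,
$$r_k(s_j)=\gamma_{jk}\,(s_k-s_j),\qquad j\ne k,\tag{6}$$
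where $\gamma_{jk}$ is the $r_j$-component of the derivative of $r_k$ along $r_j$.

Next, let $j,k,l$ be distinct, and put $\alpha=D^3v_A(r_j,r_k,r_l)$ and $\beta=D^3v_B(r_j,r_k,r_l)$. Differentiate the identity $T_i(S\xi,\eta)=T_i(\xi,S\eta)$ in the direction $r_l$, and evaluate at $\xi=r_j$, $\eta=r_k$. This gives
$$(s_j-s_k)\alpha=Y^j_{kl}-Y^k_{jl},\qquad(s_j-s_k)\beta=\mu_jY^j_{kl}-\mu_kY^k_{jl}.$$
So $Y^j_{kl}-\alpha s_j$ and $\mu_jY^j_{kl}-\beta s_j$ are unchanged when $j,k,l$ are permuted. Eliminating $Y$, we see that $(\beta-\mu_j\alpha)s_j$ is an affine function of $\mu_j$ on this triple. Equivalently,
$$c_js_j+c_ks_k+c_ls_l=0,\qquad c_j=(\mu_k-\mu_l)(\beta-\mu_j\alpha),\tag{7}$$
with $c_k,c_l$ defined cyclically. Note that $c_j+c_k+c_l=0$.

*Step 2: good points.* We use (7) for the $d-2$ triples $\{1,2,l\}$, $l\ge3$. Suppose that all their coefficients are non-zero. Differentiate along $r_j$ the relation for $\{1,2,3\}$ if $j\le3$, and the relation for $\{1,2,j\}$ if $j>3$. Together with (6), this expresses $r_j(s_j)$ linearly in $s=(s_1,\dots,s_d)$. We thus obtain a system
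$$r_j(s)=\Omega_js,\qquad j=1,\dots,d,$$
where the matrices $\Omega_j$ depend only on $v_A,v_B$ and annihilate $\mathbf 1=(1,\dots,1)$. Write $[r_1,r_2]=\sum_j\theta_jr_j$. Then $Ks=0$, where
$$K=r_1(\Omega_2)-r_2(\Omega_1)+\Omega_2\Omega_1-\Omega_1\Omega_2-\sum_j\theta_j\Omega_j.$$

Call a point *good* if the $\mu_j$ are distinct, the above coefficients are non-zero, and the $d-2$ relations (7) together with the first row of $K$ have rank $d-1$. All these rows annihilate $\mathbf 1$. At a good point, therefore, $s_1=\dots=s_d$ and $S$ is scalar. Goodness is an open condition on the derivatives of $v_A,v_B$ of orders two to five at the point.

*Step 3: goodness is a dense condition.* Perturb the second derivatives so that the $\mu_j$ are distinct, and then fix them. The derivatives of $r_j$ and $\mu_j$ at the point are polynomials in the higher derivatives of $v_A,v_B$. So the coefficients in (7) are polynomials, and the relevant minors are rational functions, of these higher derivatives. It suffices to find one good choice.

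The construction is invariant under affine changes of $p$. We may thus take the point to be $0$, with $T_A=I$ and $T_B=\operatorname{diag}(\mu)$ there. Consider
$$v_A=\tfrac12|p|^2+\tfrac\varepsilon4\,p_1^2p_2^2p_3,\qquad v_B=\tfrac12\sum_j\mu_jp_j^2+\varepsilon\,p_1p_2(p_3+\dots+p_d).$$
Divide the relations (7) by $\varepsilon$, which does not affect the $\Omega_j$. All quantities then extend smoothly to $\varepsilon=0$, where $r_j=e_j$ and $\gamma=\theta=0$.

At $\varepsilon=0$, the coefficients for $\{1,2,l\}$ with $l>3$ are non-zero constants. Those for $\{1,2,3\}$ are
$$c_j=m_j(1-\mu_jp_1p_2),\qquad(m_1,m_2,m_3)=(\mu_2-\mu_3,\ \mu_3-\mu_1,\ \mu_1-\mu_2).$$
Only row $j$ of $\Omega_j$ is non-zero, and its entries are $-\partial_jc_k/c_j$. All the $\Omega_j$ vanish at $p=0$. Hence the first row of $K(0)$ is
$$-m_1^{-1}(m_1\mu_1,\ m_2\mu_2,\ m_3\mu_3,\ 0,\dots,0).$$
It is independent of $(m_1,m_2,m_3,0,\dots,0)$, because the $\mu_j$ are distinct. Each remaining relation involves a new unknown $s_l$. The rank is therefore $d-1$, and it remains so for small $\varepsilon\ne0$.

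*Step 4: conclusion.* Fix a ball $O\subset\mathbb R^{2d}$. The pairs for which $\mathcal M$ meets $O$ form an open set. Those for which $\mathcal M$ has a good point in $O$ form an open subset of it. This subset is dense in it by Step 3. Indeed, the derivatives of orders two to five of $U_i$ and of $v_i$ determine each other continuously, and any small change in them is produced by a small compactly supported perturbation of $U_i$ that preserves its gradient at the point.

Letting $O$ run through a countable base, we find that good points are dense in $\Pi$ for a residual set of pairs. Then $S$ is scalar on all of $\Pi$. As in Step 4 of the proof of Theorem 3.2, $F(p)=cp+\ell$. □

A functional on $\mathbb R^{d+1}$ is *monetary* if $U(x+t\mathbf 1)=U(x)+t$. It can then be written as
$$U(x)=x_{d+1}+U^\circ(x_1-x_{d+1},\dots,x_d-x_{d+1}).$$
Smooth regular monetary functionals correspond to $U^\circ\in\mathcal U(Q)$, where $Q=\{p\in(0,\infty)^d:\sum_up_u<1\}$. Their opposites are convex risk measures. For monetary pairs, (1) reduces to $\nabla U_A^\circ=\nabla U_B^\circ$, so Theorem 3.6 gives:

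**Corollary 3.7** *On a finite space with at least four states, a residual set of pairs of smooth regular monetary functionals has the following property. Every smooth monetary pair rationalizing $\mathcal P$ satisfies $\nabla\tilde U_i=c\nabla U_i+\ell$ at all positions of agent $i$ that occur in $\mathcal P$, with $c$ and $\ell$ common to both agents.*

## 4. APPLICATION TO THE MULTI-PERIOD SETTING

There are now $N\ge2$ dates and a filtration $(\mathcal F_n)_{n\le N}$. Risks are adapted streams $\mathbf X=(X_1,\dots,X_N)$. Agent $i$ has the expected utility for processes $U_i(\mathbf X)=\mathbb E_{\mathbb P_i}w_i(\mathbf X)$.

### 4.1. Recovery of utilities and beliefs on an event tree

Let the set of scenarios be finite, with at least two elements, and let $\mathcal F_N$ separate them. The beliefs $\mathbb P_A,\mathbb P_B$ have full support and may differ.

A stream assigns a payment to each node of the tree, so it is a vector of $\mathbb R^d$ with $d\ge3$. Each scenario is an $N$-tuple of nodes, and its terminal node belongs to no other scenario. We are thus in the setting of Proposition 3.3. Two nodes are adjacent in $\Gamma$ when one precedes the other, and the components of $\Gamma$ correspond to the atoms of $\mathcal F_1$.

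**Theorem 4.1** *Let $w_A,w_B\in\mathcal W_N^+$ and assume that $U_A$ is $\Gamma$-rich. For each tree and each $\mathbb P_A$, this holds for a dense $G_\delta$ set of $w_A$.*

1. *An admissible pair rationalizes $\mathcal P$ if and only if there is a positive $\mathcal F_1$-measurable variable $Z$ such that each $\tilde U_i$ is a strictly increasing function of $\mathbb E_{\mathbb P_i}[Z\,w_i(\mathbf X)]$.*
2. *If such a pair has the form $\tilde U_i=\mathbb E_{\tilde{\mathbb P}_i}\tilde w_i$, then $\tilde w_i$ is a positive affine transformation of $w_i$, and $d\tilde{\mathbb P}_i/d\mathbb P_i=Z/\mathbb E_{\mathbb P_i}Z$.*

*Proof.* Genericity is Proposition 3.3. Part 1 is part 2 of Theorem 3.2, since $\Gamma$ has an edge and $z_A,z_B$ are onto.

For part 2, drop the index $i$. Let $\mathbb P^*$ have density $Z/\mathbb EZ$ and put $U^*=\mathbb E_{\mathbb P^*}w$. Then $\tilde U=\psi(U^*)$, where $\psi$ is $C^2$. Two distinct terminal nodes $u,v$ lie on no common scenario, so
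$$0=\partial_u\partial_v\tilde U=\psi''(U^*)\,\partial_uU^*\,\partial_vU^*.$$
Hence $\psi$ is affine, with some slope $k>0$. Differentiating at the terminal node of $\omega$ gives $\tilde{\mathbb P}(\omega)\,\partial_N\tilde w=k\,\mathbb P^*(\omega)\,\partial_Nw$ on $\mathbb R^N$. Summing over $\omega$ shows that $\partial_N\tilde w=k\,\partial_Nw$, so $\tilde{\mathbb P}=\mathbb P^*$. Evaluating on deterministic streams gives $\tilde w=kw+\text{constant}$. □

The transactions thus reveal that the agents are expected utility maximizers, their utility functions, and their beliefs conditional on $\mathcal F_1$. If the first payment is an up-front premium, so that $\mathcal F_1$ is trivial, the beliefs are revealed completely. The recovered $w_i$ then determine the Pareto optimal allocations of any future risk, on any filtration, once the beliefs about that risk are given.

### 4.2. Recovery from a single transaction

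We now drop genericity and assume a common belief $\mathbb P$, unknown to the observer. As in Barrieu and Scandolo (2008), a *utility function for processes* is a concave $C^1$ function on $\mathbb R^N$ that is strictly increasing in at least one variable. Their Theorem 4.5 states that, among bounded streams, $(\mathbf X^A,\mathbf X^B)$ is Pareto optimal if and only if, for some $\lambda>0$,
$$\mathbb E[\partial_nw_A(\mathbf X^A)\mid\mathcal F_n]=\lambda\,\mathbb E[\partial_nw_B(\mathbf X^B)\mid\mathcal F_n],\qquad n\le N.\tag{8}$$

Throughout this subsection, $w_A,w_B$ are $C^2$ utility functions for processes with negative definite Hessians. We fix a weight $\lambda$ for which the ranges of $\nabla w_A$ and $\lambda\nabla w_B$ intersect, and absorb it into $w_B$.

The map $a\mapsto w_A(a)+w_B(x-a)$ then tends to $-\infty$ at infinity, locally uniformly in $x$. Its maximizer $\phi(x)$ is the *riskless sharing rule*. The map
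$$p(x)=\nabla w_A(\phi(x))=\nabla w_B(x-\phi(x))$$
is a diffeomorphism onto the intersection of the two ranges. With $H_A=D^2w_A(\phi(x))$ and $H_B=D^2w_B(x-\phi(x))$, we have $D\phi=(H_A+H_B)^{-1}H_B$. For $j<N$, define
$$h_j^i=\big((H_i)_{>j,>j}\big)^{-1}(H_i)_{>j,\,j}\in\mathbb R^{N-j}.$$
This is the reduction in later payments that keeps agent $i$'s later marginal utilities unchanged after one more unit is paid at date $j$. We call date $j$ *reactive at $x$* if $h_j^A\ne h_j^B$.

**Definition 4.2** Let $O\subset\mathbb R^N$ be non-empty, bounded, open and convex. Let $\mathcal T$ be the set of triples $\tau=(k,x,x')$ with $2\le k\le N$, $x,x'\in\overline O$, and $x_n=x'_n$ for $n<k$. A *revised-forecast risk over $O$* is built as follows. At date 1 the agents observe $\tau$, whose law has full support in $\mathcal T$. At date $k$ they learn whether the aggregate stream is $x$ or $x'$. The first outcome has conditional probability $\pi(\tau)$, where $\pi:\mathcal T\to(0,1)$ is continuous.

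The optimal allocation with the fixed weight is found separately for each $\tau$. Agent A receives $a$ or $a'$, where $(a,a')$ maximizes
$$\pi\,[w_A(a)+w_B(x-a)]+(1-\pi)\,[w_A(a')+w_B(x'-a')]$$
subject to $a_n=a'_n$ for $n<k$. By strict concavity and coercivity, the maximizer is unique and continuous in $\tau$, hence bounded. It equals $(\phi(x),\phi(x))$ when $x=x'$. The observer sees the terms of this one contract.

**Theorem 4.3** *Assume that every date $j<N$ is reactive at each point of a dense subset of $O$. Suppose that the above contract is also Pareto optimal for strictly concave $C^2$ utility functions for processes $\tilde w_A,\tilde w_B$, under a common probability $\tilde{\mathbb P}$ equivalent to $\mathbb P$. Absorb the corresponding weight into $\tilde w_B$. Then there are $c>0$ and $\ell\in\mathbb R^N$ such that*
$$\nabla\tilde w_A=c\nabla w_A+\ell\ \text{ on }\phi(O),\qquad\nabla\tilde w_B=c\nabla w_B+\ell\ \text{ on }(\mathrm{id}-\phi)(O).\tag{9}$$
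*If all four functions are real analytic, then (9) holds on $\mathbb R^N$. In that case $\tilde{\mathbb P}$ gives the same conditional probability $\pi(\tau)$ for almost every $\tau$ at which $\nabla w_A(a)\ne\nabla w_B(x-a)$.*

*Proof. Step 1: first order conditions.* Put $G=\nabla w_A(a)-\nabla w_B(x-a)$. Define $G'$ in the same way from $(a',x')$, and $\tilde G,\tilde G'$ from the alternative functions. Let $E_j=\operatorname{span}(e_1,\dots,e_j)$. Condition (8) reads
$$G,G'\in E_{k-1},\qquad\pi G+(1-\pi)G'=0.\tag{10}$$
The same holds for $\tilde G,\tilde G'$ and almost every $\tau$, with some $\tilde\pi(\tau)\in(0,1)$. In particular,
$$\tilde G,\tilde G'\in E_{k-1},\qquad\tilde G_n\tilde G'_n\le0\quad\text{for all }n.\tag{11}$$
These conditions are closed, so they hold for every $\tau\in\mathcal T$. Taking $x=x'$ gives $\tilde G=0$. Hence the $C^1$ maps $\nabla\tilde w_i\circ(\nabla w_i)^{-1}$, $i=A,B$, coincide on the connected open set $p(O)$. Call this map $F$. Fix $x\in O$ at which all dates are reactive, and let $S=DF(p(x))$.

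*Step 2: $S$ is triangular.* Let $j<N$, $k=j+1$, $y\in E_j^\perp$ and $x'=x+\varepsilon y$. As $\varepsilon\to0$, both $a$ and $a'$ tend to $\phi(x)$, and
$$G'-G=(H_A+o(1))(a'-a)-(H_B+o(1))\big(\varepsilon y-(a'-a)\big).$$
We have $a'-a\in E_j^\perp$ and $G'-G\in E_j$, and the block $(H_A+H_B)_{>j,>j}$ is invertible. Therefore
$$G'-G=\varepsilon g+o(\varepsilon),\qquad g=H_A\zeta-H_B(y-\zeta),$$
where $\zeta$ is the unique vector of $E_j^\perp$ for which $g\in E_j$. By (10), $G$ and $G'$ are both $O(\varepsilon)$. Since $F$ is $C^1$, we have $\tilde G=SG+o(\varepsilon)$ and $\tilde G'=SG'+o(\varepsilon)$. Now (11) gives $Sg\in E_j$.

The vector $\xi=(H_A\zeta)_{>j}=(H_B(y-\zeta))_{>j}$ takes every value in $\mathbb R^{N-j}$ as $y$ varies, and
$$g_j=(h_j^A-h_j^B)\cdot\xi.$$
As date $j$ is reactive, we can choose $y$ with $g\in E_j\setminus E_{j-1}$. By induction on $j$, we get $SE_j\subset E_j$ for all $j$. So $S$ is upper triangular.

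*Step 3: $S$ is scalar.* The matrix $SH_i$ is a Hessian of $\tilde w_i$, so $SH_i=H_iS^\top$. Let
$$\rho_j^i=(0,\dots,0,1,-h_j^i),$$
with the entry $1$ in position $j$, and let $\rho_N^i=e_N$. The vector $\rho^i_j$ spans the line $\{\rho\in E_{j-1}^\perp:H_i\rho\in E_j\}$. This line is preserved by $S^\top$, because $S^\top$ preserves $E_{j-1}^\perp$ and $H_iS^\top\rho=SH_i\rho$. Comparing $j$-th coordinates gives
$$S^\top\rho_j^i=S_{jj}\,\rho_j^i,\qquad i=A,B.$$
For $j<N$, the difference $\rho_j^A-\rho_j^B$ is thus a non-zero eigenvector of $S^\top$ lying in $E_j^\perp$, with eigenvalue $S_{jj}$. So $S_{jj}=S_{mm}$ for some $m>j$. By backward induction, all the diagonal entries are equal. Since the $\rho_j^A$ form a basis, $S$ is scalar.

*Step 4: conclusion.* By density and continuity, $DF$ is scalar on $p(O)$. As $N\ge2$, it follows that $F(p)=cp+\ell$. This is (9), and $c>0$ by strict concavity. For analytic functions, (9) extends to $\mathbb R^N$, so $\tilde G=cG$ and $\tilde G'=cG'$. When $G\ne0$, the equation in (10) determines $\pi$, and therefore $\tilde\pi=\pi$. □

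The constants $c$ and $\ell$ cannot be removed, since they do not affect (8). In the analytic case, $\ell=0$ if each partial derivative of $w_A$ and of $\tilde w_A$ has infimum zero.

The opposite situation is the one in which Borch's rule survives. Call $\phi$ *non-anticipative* if each $\phi_n$ depends only on $x_1,\dots,x_n$.

**Proposition 4.4** *If $\phi$ is non-anticipative, then $(\phi(\widehat{\mathbf X}),\widehat{\mathbf X}-\phi(\widehat{\mathbf X}))$ is Pareto optimal for every bounded aggregate stream $\widehat{\mathbf X}$, whatever its distribution. It is also Pareto optimal for an infinite-dimensional family of pairs which, for a revised-forecast risk, do not satisfy (9).*

*Proof.* The allocation is adapted and equates the two gradients in every scenario, so (8) holds.

The matrix $D\phi$ is triangular with eigenvalues in $(0,1)$, so $0<\phi_1'<1$. Let $m$ be any smooth positive function with $m'<0$. There are increasing concave $C^2$ functions $f_A,f_B$ on $\mathbb R$ such that
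$$f_A'(\phi_1(t))=f_B'(t-\phi_1(t))=m(t)$$
on a compact interval containing the values of $\widehat X_1$. The functions $\tilde w_i(y)=w_i(y)+f_i(y_1)$ also have equal gradients in every scenario. Finally, (9) would force $c=1$, by looking at the second coordinate, and then $m$ would be constant. □

**Corollary 4.5** *Let $N=2$ and let $w_A,w_B$ be real analytic. For the fixed weight, exactly one of the following holds.*

1. *The optimal allocation is given by one rule, independent of the distribution of the risk, and no revised-forecast contract determines the utilities in the sense of (9).*
2. *There is no such rule, and every revised-forecast contract determines the utilities in the sense of (9).*

*The first case occurs if and only if, for all $x$,*
$$\frac{\partial_{12}w_A}{\partial_{22}w_A}(\phi(x))=\frac{\partial_{12}w_B}{\partial_{22}w_B}(x-\phi(x)).\tag{12}$$

*Proof.* From $(H_A+H_B)D\phi=H_B$, we see that $\partial_2\phi_1(x)=0$ exactly when (12) holds at $x$. If (12) holds everywhere, Proposition 4.4 applies.

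Otherwise, by analyticity, date 1 is reactive on a dense set and Theorem 4.3 applies. A distribution-free rule would have to equal $\phi$, as deterministic risks show. But $\phi$ does not give an adapted allocation for a risk with two scenarios that agree at date 1 and have different values of $\phi_1$. □

## 5. SOME RELEVANT EXAMPLES

### 5.1. Time-additive functionals

Let $w_i(x)=\sum_n\beta_i^{n-1}u_i(x_n)$, with a common belief. No two nodes interact and no date is reactive. Replacing $(u_i',\beta_i)$ by $((u_i')^\kappa,\beta_i^\kappa)$ for both agents preserves all Pareto optimal allocations. The standard model is therefore one of those that transactions cannot identify.

### 5.2. Habit formation and state-dependent decay factors

Let
$$w_i(x)=\sum_nu_{i,n}\big((L_ix)_n\big),$$
where $L_i$ is lower triangular with unit diagonal. Assume that each $u_{i,n}$ is $C^2$, with $u_{i,n}''<0$ and with $u_{i,n}'$ mapping onto $(0,\infty)$. The ranges of the gradients are the cones $L_i^\top(0,\infty)^N$. Both contain $(R^N,\dots,R^2,R)$ for large $R$, so every weight is allowed.

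**Proposition 5.1** *If $(L_A)_{j+1,j}\ne(L_B)_{j+1,j}$ for all $j<N$, then Theorem 4.3 applies to every revised-forecast risk. If $L_A=L_B$, then Proposition 4.4 applies.*

*Proof.* We have $H_i=L_i^\top\Lambda_iL_i$ with $\Lambda_i$ diagonal, so $\rho_j^i=L_i^{-1}e_j$. The first entry of $h_j^i$ is therefore $(L_i)_{j+1,j}$. If $L_A=L_B=L$, then $\phi(x)=L^{-1}\phi^0(Lx)$, where $\phi^0$ acts date by date. □

This gives a complete alternative, for every $N$, in two familiar families.

For the habit model $(L_ix)_n=x_n-\theta_ix_{n-1}$, with $x_0=0$, the contract reveals the utilities in the sense of (9) if and only if $\theta_A\ne\theta_B$.

For the recursive utilities
$$w_i(x)=-\sum_n\beta_i^{n-1}\exp\big(-\delta_i(x_1+\dots+x_{n-1})-\gamma_ix_n\big),\qquad\beta_i,\gamma_i>0,$$
it does so if and only if $\delta_A/\gamma_A\ne\delta_B/\gamma_B$. When $N=2$, this is the state-dependent model of Barrieu and Scandolo (2008) with exponential specifications. In neither family does the observer need to know the parametric form.

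### 5.3. An explicit rich functional

Let $u(y)=-e^{-y}-\frac12e^{-2y}$ and
$$w(x_1,x_2)=-e^{-x_1}+u(x_2-e^{-x_1}).$$
Then $w\in\mathcal W_2^+$.

**Proposition 5.2** *The functional $U=\mathbb E_{\mathbb P}w$ is $\Gamma$-rich on every finite two-date tree, for every $\mathbb P$ with full support.*

*Proof.* Denote first-date nodes by $j$ and terminal nodes by $\omega$. The points $x$ at which the numbers $m_\omega=u'(x_\omega-e^{-x_j})$, $\omega\in j$, are pairwise distinct over the whole tree form a dense set. Fix one, put $p=\nabla U(x)$, and consider the path $\nabla U(x(t))=tp$. Along it, $m_\omega$ becomes $tm_\omega$, and
$$\eta_j(t):=e^{-x_j(t)}=\frac{tp_j}{\sum_{\omega\in j}\mathbb P(\omega)(1+tm_\omega)}$$
is a non-constant rational function. Since $u''=-2u'-\frac12+\frac12\sqrt{1+4u'}$, the entries of the Hessian are
$$H_{\omega\omega}=\mathbb P(\omega)\Big(-2tm_\omega-\tfrac12+\tfrac12\sqrt{1+4tm_\omega}\Big),$$
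$$H_{j\omega}=\eta_jH_{\omega\omega},\qquad H_{jj}=-tp_j+\eta_j^2\sum_{\omega\in j}H_{\omega\omega}.$$
Suppose that a linear combination of these entries, with respective coefficients $A_\omega,B_\omega,C_j$, vanishes on an interval of $t$. The square roots have distinct branch points, so the rational coefficient of each of them must vanish. This gives $A_\omega+B_\omega\eta_j+C_j\eta_j^2\equiv0$, and all the coefficients are zero. Hence the Hessians span $\mathcal H_\Gamma$ on every arc of the path. □

By Theorem 4.1, the transactions of an agent with this utility reveal the utility function and conditional beliefs of any counterparty with $w_B\in\mathcal W_2^+$.

## 6. CONCLUDING COMMENTS

Pareto optimal allocations generically contain the information that prices would have supplied. The negative results for one-period and time-additive expected utility come from additivity across payments. With two dates and analytic utilities, the alternative is exact: the optimal contract either follows a distribution-free rule or, for a revised-forecast risk, reveals the parties.

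Several questions remain open. The rank condition in Theorem 3.2 is sufficient but is not claimed to be necessary. It excludes homothetic and monetary functionals for agent A, and Theorems 3.6 and 4.3 cover these only within narrower classes of alternatives. For $N\ge3$, we have not classified the cases in which some dates are reactive and others are not. Finally, all our results assume exact observation of contract terms. Stability estimates would be needed to estimate preferences from finitely many noisy transactions.
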